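# The Resolution Limit of Dose-Response Sensitivity Analysis from Averages of Independent Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Dose-response curves are often estimated from averages over grid cells, days or pooled specimens, while hidden confounding acts on individual units. We determine how much of a unit-level sensitivity analysis survives averaging. The data are the mean covariates, dose and outcome of $n$ cells, each made of $m$ i.i.d. units. The targets are the sharp bounds of the continuous marginal sensitivity model with parameter $\Lambda$. The unit law is unknown and sub-Gaussian, with a bounded density, and with positivity and $s$-Hölder conditional outcome laws on a window. For bounded $\Lambda$, we prove that the minimax error is of order

$$\varepsilon^{s/2}+(\Lambda-1)\,\varepsilon,\qquad \varepsilon=\frac{\log m}{\log (nm)},$$

uniformly over $n\ge1$ and $m\ge2$. The estimator solves a convex feasibility problem and needs no condition on the zeros of the characteristic function. When $m^{k-2}\ll n\ll m^{k-1}$, we find the exact limit of the best honest interval at every law in the class: it is the range of effects compatible with the first $k$ moments. Without covariates and for $n\ll m$, the corresponding interval for the dose-response slope has a closed form.

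## 1 Introduction

Many continuous treatments are recorded only after averaging. Economists relate mean prices to mean demand. Epidemiologists assay pooled specimens. Climate scientists relate the mean aerosol load of a grid cell to its mean cloud thickness. In each case the mechanism of interest operates on a smaller unit than the one recorded.

Jesson et al. [1] introduced the continuous marginal sensitivity model (CMSM) to bound dose-response curves under hidden confounding, and applied it to $1^\circ\times1^\circ$ daily satellite means. They cautioned that averaging might hide the signal, and proposed trying a finer grid. This raises a question that does not depend on the choice of estimator. What can averages reveal about the unit-level bounds, and how does the answer change with resolution?

Applying the CMSM directly to cell means does not answer it. For independent units, the resulting band has mean width $O(m^{-1/2})$, whereas the unit-level ignorance does not depend on $m$. Methods that undo the averaging [7, 8, 9] treat a fixed cell size, restrict the characteristic function, and do not address confounding.

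We answer the question for cells of i.i.d. units, under the tail, positivity and smoothness conditions of Section 2. Theorem 1 gives the minimax rate jointly in the number of cells, their size and $\Lambda$, together with a finite-sample confidence band that attains it. To our knowledge the rate is new even without confounding. Theorem 2 shows that, for large cells, each additional factor of $m$ in the sample size buys exactly one more order of moments. Theorem 3 solves the first case explicitly, for the slope without covariates. Proposition 2 shows that independence cannot simply be dropped.

## 2 Problem Setting

A unit has covariates $X\in\mathbb R^{d-1}$, a dose $T\in\mathbb R$, potential outcomes $Y_t$, and an outcome $Y=Y_T$. Write $V=(X,T)$ and $W=(V,Y)$, and let $P$ be the law of $W$. We observe only

$$\bar W_i=\frac1m\sum_{j=1}^m W_{ij},\qquad i=1,\dots,n,$$

where the $W_{ij}$ are i.i.d. with law $P$ and $m\ge2$ is known.

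Fix $s>0$ and $B>1$. The class $\mathcal P$ consists of the laws that satisfy three conditions.

- **(A1) Tails.** $\mathbb E\exp(|W|^2/B)\le2$.
- **(A2) Densities.** $W$ has a density bounded by $B$. The density of $V$ lies in $[1/B,B]$ on the window $\{|v|\le2\}$.
- **(A3) Smoothness.** The law of $Y$ given $V=v$ has a version $\nu_v$ such that $v\mapsto\int\phi\,d\nu_v$ has $s$-Hölder norm at most $B$ on the window, for every 1-Lipschitz $\phi$ with $\phi(0)=0$.

The Hölder norm bounds the derivatives of orders $0,\dots,\lceil s\rceil-1$, and the Hölder constant of the highest ones with exponent $s-\lceil s\rceil+1$.

The target is the **conditional average potential outcome** $\mu(v)=\mathbb E[Y_t\mid X=x]$ at $v=(x,t)$. The **CMSM** [1] states that the law of $Y_t$ given $X=x$ has a density $\lambda\in[\Lambda^{-1},\Lambda]$ with respect to $\nu_v$. Its sharp upper bound [2, 3] is

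$$\overline\mu_P(v)=\min_q\Big\{q+\int\psi(y-q)\,\nu_v(dy)\Big\},\qquad \psi(y)=\Lambda y_+-\Lambda^{-1}y_-. \tag{1}$$

The lower bound $\underline\mu_P$ is obtained by changing the sign of $Y$. We use sharpness in the following form, proved in Appendix A.

**Proposition 1.** *The CMSM implies $\underline\mu_P\le\mu\le\overline\mu_P$. If $P$ has a density, every measurable function between the bounds equals $\mu$ in some CMSM model with observed law $P$.*

An interval for $\mu(v)$ is **honest** at level $\alpha$ if it covers with probability at least $1-\alpha$ in every CMSM model with $P\in\mathcal P$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, $s$, $B$ and an upper bound $\Lambda_0$ for $\Lambda$.

## 3 Methods

### 3.1 Solving for the Unit Law

Recovering $P$ means taking an $m$-th convolution root, which is a nonlinear operation. It can nevertheless be expressed by linear constraints. Add a fictitious unit $W'$ with law $Q$ to a cell. If $Q=P$, the $m+1$ units are exchangeable, so

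$$\mathbb E[\bar W-W'\mid m\bar W+W']=0.$$

This restriction is linear in $Q$. We test it against exponentials. Let $\hat w=n^{-1}\sum_i\bar W_i$, and for $b\in\mathbb C^{d+1}$ put

$$\Delta_Q(b)=\frac{\sqrt m}{n}\sum_{i=1}^n\int(\bar W_i-w)\exp\Big\{\frac{b\cdot[m(\bar W_i-\hat w)+w-\hat w]}{\sqrt m}\Big\}\,Q(dw).$$

**Definition 1.** For $0<\delta\le1$, let $\mathcal C_\delta$ be the set of laws $Q$ that satisfy (A1), have mean within $m^{-1/2}$ of $\hat w$, and obey

$$|\Delta_Q(b)|\le A\delta\, e^{A|b|^2}\qquad\text{for all }b.$$

For $\delta>1$, impose only (A1). The constant $A$, and the constant $C_0$ below, come from Lemma 1 in Appendix B.

The set $\mathcal C_\delta$ is convex. Its definition involves no choice of a branch of a complex root.

### 3.2 Interval Estimator

Let $\kappa$ be a symmetric Schwartz probability density with $\kappa(0)>0$ and Fourier transform supported in $[-1,1]$. Put $\kappa_h=\kappa(\cdot/h)/h$ and $\psi_h=\psi*\kappa_h$.

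Under a law $Q$, regress $\psi_h(Y-q)$ on polynomials in $V-v$ of degree less than $s$, with weights $\prod_i\kappa_h(V_i-v_i)$. Call the intercept $R_{Q,h}(v,q)$, and set

$$\overline\mu_{Q,h}(v)=\min_{|q|\le B(1+\Lambda)}\{q+R_{Q,h}(v,q)\}. \tag{2}$$

The point estimator evaluates (2) at any measurably chosen $Q\in\mathcal C_{n^{-1/4}}$, with $h$ of order $\sqrt\varepsilon$, where $\varepsilon=\log m/\log(nm)$.

The confidence band uses $\delta=\sqrt{C_0/(n\alpha)}$ and is

$$\widehat I(v)=\Big[\inf_{Q\in\mathcal C_\delta\cap\mathcal P}\underline\mu_Q(v),\ \sup_{Q\in\mathcal C_\delta\cap\mathcal P}\overline\mu_Q(v)\Big]. \tag{3}$$

It is empty if there is no such $Q$. Unlike the point estimator, it optimizes over the nonconvex class $\mathcal P$.

### 3.3 The Minimax Rate

**Theorem 1.** *Let $B\ge B_0(d,s)$ and $r_{n,m}=\varepsilon^{s/2}+(\Lambda-1)\varepsilon$. The following hold for all $n\ge1$, $m\ge2$ and $\Lambda\in[1,\Lambda_0]$.*

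*(a) The point estimator satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\sup_{|v|\le1}|\hat\mu(v)-\overline\mu_P(v)|\le Cr_{n,m}.$$

*(b) For each $P\in\mathcal P$, with probability at least $1-\alpha$, the band (3) contains $[\underline\mu_P(v),\overline\mu_P(v)]$ for all $|v|\le1$ and extends beyond it by at most $C_\alpha r_{n,m}$.*

*(c) Every estimator satisfies $\sup_{P\in\mathcal P}\mathbb E|\hat\mu-\overline\mu_P(0)|\ge cr_{n,m}$. Every honest interval for $\mu(0)$ with $\alpha\le1/4$ reaches $\overline\mu_P(0)+cr_{n,m}$ with probability at least $1/2$, for some $P\in\mathcal P$.*

Proofs are in Appendices B–D. By symmetry the same rate holds for $\underline\mu_P$.

**Remark.** The two terms have different sources. The lower bound $\varepsilon^{s/2}$ holds even if only the dose is averaged. The lower bound $(\Lambda-1)\varepsilon$ holds even if only the outcome is averaged. For $s>2$ and fixed $\Lambda>1$, the sensitivity bounds are therefore strictly harder to estimate than the regression function.

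### 3.4 Uncertainty with Large Cells

Theorem 1 concerns the worst law in the class. For large cells there is an exact answer at every law. Let $\mathcal P_k(P)$ be the set of $Q\in\mathcal P$ whose mixed moments of order at most $k$ equal those of $P$, and define

$$L_k(v)=\min_{Q\in\mathcal P_k(P)}\underline\mu_Q(v),\qquad U_k(v)=\max_{Q\in\mathcal P_k(P)}\overline\mu_Q(v).$$

**Theorem 2.** *Fix $P\in\mathcal P$, $|v|\le1$, $\alpha\in(0,1)$ and an integer $k\ge2$. Let $m\to\infty$, with $n/m^{k-2}\to\infty$ and $n/m^{k-1}\to0$.*

*(a) For every $\eta>0$, $\widehat I(v)\subseteq[L_k(v)-\eta,U_k(v)+\eta]$ with probability tending to one.*

*(b) Every honest interval contains $U_k(v)$ with probability at least $1-\alpha-o(1)$ under $P$. The same holds for $L_k(v)$.*

Thus one band is both rate-optimal and asymptotically unimprovable in each of these regimes, without being told $k$. When $1\ll n\ll m$, its limit depends only on the mean and covariance of $(X,T,Y)$.

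For the slope, this first regime has a closed form that needs no smoothness. Suppose there are no covariates. Let $\beta=\operatorname{Cov}(T,\mu(T))/\operatorname{Var}T$ be the slope of the best linear approximation to the causal curve. Let $\beta_0$ be the population least-squares slope of $\bar Y$ on $\bar T$.

**Theorem 3.** *Replace $\mathcal P$ by all laws with a bounded density and finite moments of every order. Under the CMSM, for every $m$,*

$$|\beta-\beta_0|\le\frac{\Lambda-1}{\sqrt\Lambda}\cdot\frac{\operatorname{sd}(\bar Y-\beta_0\bar T)}{\operatorname{sd}(\bar T)}. \tag{4}$$

*For fixed $P$, the plug-in endpoints have error $O_P(n^{-1/2})$ uniformly in $m$. If $n=o(m)$, every honest interval for $\beta$ contains any given interior point of (4) with probability at least $1-\alpha-o(1)$.*

The positive results rely on independence within cells. A shared confounder can be negligible for each unit and still account for the whole relation between the means.

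**Proposition 2.** *Suppose there are no covariates and $P$ has bounded density and bounded support. Fix $\Lambda>1$, $\beta\in\mathbb R$ and $k$, and let $m\to\infty$ with $n\le m^k$. For large $m$ there is a model of independent cells of exchangeable units, with $Y_t=\beta t+U$ and $U$ shared within each cell, such that:*

- *every unit satisfies the CMSM;*
- *the law of the data is within $o(1)$ in total variation of its law under i.i.d. sampling from $P$.*

Proofs of these three results are in Appendix E.

## 4 Related Works

**Sensitivity Analysis for Continuous Treatments.** Frauen et al. [3] sharpened the bounds of [1], extending the binary-treatment result of Dorn and Guo [2]. Bonvini and Kennedy [4] and Dalal and Tchetgen Tchetgen [5] give debiased estimators of dose-response sensitivity bounds. These works observe the units on which the sensitivity model is imposed. Formula (4) has the form of an omitted-variable bound [6]. What Theorem 3 adds is that averaged data cannot improve on it when $n\ll m$.

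**Estimation from Aggregated Data.** The closest work is by Linton and Whang [7], who estimate densities and regressions from group sums by taking roots of empirical characteristic functions. They also allow an additive group component, which our upper bounds do not. Meister [8] studies optimal rates for density estimation from grouped data, and Delaigle and Zhou [9] study group testing with aggregated covariates. These analyses fix the group size and impose conditions on the characteristic function, such as the absence of real zeros. Theorem 1 is uniform in the group size and allows arbitrary zeros.

Wakefield [10] develops parametric sensitivity analyses for ecological regression, where the danger of area-level confounding is well known. Moon [11] and McCartan and Kuriwaki [12] treat discrete predictors whose group shares are observed.

**Techniques.** The identity in Section 3.1 underlies De Pril's recursion for convolution powers [13]. Buchmann and Grübel [14] invert a related recursion for Poisson sums. Our lower bound is a light-tailed, quantitative version of the classical examples of non-unique convolution roots [15, Ch. XV]. Moment thresholds like those of Theorem 2 also occur in multi-reference alignment [16]. The rotation in Appendix A is in the spirit of Gunsilius [17].

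## 5 Examples

The examples are analytic. We report no numerical experiments.

### 5.1 Synthetic

Let $Y$ given $T=t$ have density $\{1+ay\cos(\Omega t+\theta)\}/2$ on $[-1,1]$. Expanding the law of a cell produces a factor $1$, $e^{i(\Omega t+\theta)}$ or $e^{-i(\Omega t+\theta)}$ for each unit. Terms in which all units take the same factor depend on $\theta$ only through $e^{im\theta}$.

If the dose density has Fourier support in $(-\Omega/2,\Omega/2)$, all other terms vanish after summing the doses. The phases $0$ and $2\pi/m$ are then exactly indistinguishable, so some condition such as (A1) is needed. Appendix D constructs sub-Gaussian doses for which the other terms have size $m^{-c\Omega^2}$.

### 5.2 Gridded Satellite Data

With 1 km pixels, the grid used in [1] has $m\approx10^4$, and the proposed 20 km grid has $m\approx400$. For a fixed number of pixels, this refinement multiplies $\varepsilon$ by about $0.65$. With $10^{10}$ pixels, it moves the order in Theorem 2 from $k=3$ to $k=4$.

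By (4), without covariates the sign of the slope is protected when

$$|\operatorname{Corr}(\bar T,\bar Y)|>\frac{\Lambda-1}{\sqrt{\Lambda^2-\Lambda+1}}.$$

For $\Lambda=1.1$, $1.2$ and $1.6$, the thresholds are about $0.09$, $0.18$ and $0.43$.

**Limitations.** These figures are only indicative, because real pixels are dependent. Independence fits randomly formed pools more closely. The lower bound $\varepsilon^{s/2}$ does persist when doses share a bounded cell effect, even an observed one (Appendix D). We prove no matching upper bound for dependent units.

## A Proposition 1

Fix $x$ and suppress it. For any $q$,

$$\mu(t)=q+\int\lambda(y)(y-q)\,d\nu_t\le q+\int\psi(y-q)\,d\nu_t .$$

Put $\tau=\Lambda/(1+\Lambda)$. Equality holds when $q$ is a $\tau$-quantile, ranks above $\tau$ have weight $\Lambda$, and the other ranks have weight $1/\Lambda$.

Let $\gamma$ be the 1-periodic function equal to $\Lambda$ on $[0,1-\tau)$ and to $1/\Lambda$ on $[1-\tau,1)$. It is a density on $[0,1)$, with distribution function $G$. Let $F$ be the distribution function of $T$. Give $(T,U)$ the density $p(t)\gamma(u+F(t))$ for $u\in[0,1)$. Since $F(T)$ is uniform, so is $U$, and $p(t\mid u)/p(t)\in[1/\Lambda,\Lambda]$.

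Let $Y_t$ be the quantile of $\nu_t$ at rank $G((U+F(t))\bmod1)$. Given $T=t$, this rank is uniform, so the observed law is correct. Unconditionally, the rank has density $1/\Lambda$ below $\tau$ and $\Lambda$ above it, so $\mu=\overline\mu_P$. Using one minus the rank gives $\underline\mu_P$. Choosing between the two with an independent uniform variable, with a probability depending on $t$, gives any intermediate function. ∎

## B Stability of Convolution Roots

Let $w_P$ be the mean of $P$. For $a\in\mathbb C^{d+1}$, write

$$f(a)=\int e^{a\cdot(w-w_P)}dP,\qquad g(a)=\int e^{a\cdot(w-w_P)}dQ.$$

Under (A1), $|f(a)|\le e^{C|a|^2}$ and $|g(a)|\le Ce^{C|a|^2}$.

**Lemma 1.** *There are $A$ and $C_0$, depending only on $B$ and $d$, with the following property. For $P$ satisfying (A1) and $\delta\le1$, with probability at least $1-C_0/(n\delta^2)$, we have $P\in\mathcal C_\delta$, and every $Q\in\mathcal C_\delta$ satisfies*

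$$|f^{m-1}(g\nabla f-f\nabla g)(a)|\le C\delta m^{-1/2}e^{Cm|a|^2}\quad\text{for all }a. \tag{5}$$

*Proof.* Put $Z_i=\sqrt m(\bar W_i-w_P)$ and $\hat F(b)=n^{-1}\sum_ie^{b\cdot Z_i}$. The mean of $\hat F$ is $F(b)=f(b/\sqrt m)^m$. Moreover $\mathbb E|\hat F(b)-F(b)|^2\le e^{C_1|b|^2}/n$, with $C_1$ independent of $m$. By Fubini's theorem and Markov's inequality, with the stated probability,

$$\int_{\mathbb C^{d+1}}|\hat F-F|^2e^{-(C_1+1)|b|^2}db\le\delta^2,\qquad\sqrt m\,|\hat w-w_P|\le1.$$

The mean value property on unit balls and Cauchy's estimate then give

$$|\hat F-F|+|\nabla\hat F-\nabla F|\le C\delta e^{C|b|^2}.$$

Let $Q$ satisfy the tail and mean constraints of Definition 1, as $P$ does. Then $|\nabla g(0)|\le2/\sqrt m$, and so $\sqrt m\,|(\nabla g)(b/\sqrt m)|\le Ce^{C|b|^2}$. Direct calculation gives

$$\Delta_Q(b)=e^{(\sqrt m+1/\sqrt m)\,b\cdot(w_P-\hat w)}\Big[\nabla\hat F(b)\,g(b/\sqrt m)-\sqrt m\,\hat F(b)\,(\nabla g)(b/\sqrt m)\Big].$$

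The prefactor has modulus between $e^{-2|b|}$ and $e^{2|b|}$. Replacing $\hat F$ by $F$ changes the bracket by at most $C\delta e^{C|b|^2}$ and turns it into

$$\sqrt m\,f^{m-1}(g\nabla f-f\nabla g)(b/\sqrt m).$$

This vanishes for $Q=P$, so $P\in\mathcal C_\delta$ if $A$ is large enough. For $Q\in\mathcal C_\delta$, the same comparison gives (5). ∎

We use Cartan's minimum modulus theorem [18, Ch. I, Theorem 11] in the following form. If $f$ is entire and $f(0)=1$, then for every $R>0$ there is a circle $|z|=\rho\in[R,2R]$ on which

$$\log|f|\ge-7\log\max_{|z|\le4eR}|f|. \tag{6}$$

Indeed, that theorem gives (6) on $|z|\le2R$ outside discs whose radii sum to at most $2R/5$.

**Lemma 2.** *Let $M\ge1$, $m\ge2$ and $0<\delta\le1$. Let $f,g$ be entire on $\mathbb C$, with $f(0)=g(0)=1$ and $|f|,|g|\le Me^{M|z|^2}$. Suppose that $H=f'g-fg'$ satisfies*

$$|f^{m-1}H|\le M\delta e^{Mm|z|^2}.$$

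*Put $K=\log(1/\delta)/\log m$. Then $|f-g|\le Ce^{-cK}$ on $|z|\le c\sqrt K$, with constants depending only on $M$.*

*Proof.* The claim is trivial for bounded $K$. We choose $\eta$ small, then $\eta'\le\eta$ small, and then assume $K$ large, all in terms of $M$. Put

$$\ell=\log(1/\delta),\qquad r^2=\eta\ell/m,\qquad R^2=\eta'K.$$

Note that $\ell\ge K\log2$. Cauchy's estimate gives $|H|\le Ce^{C|z|^2}$.

*Removing the factor $f^{m-1}$.* On $|z|=r$ we have $\log|f^{m-1}H|\le-\ell/2$ and $\log|H|\le\ell/8$. By Jensen's formula, the mean of $\log|f|$ over this circle is nonnegative, wherever the zeros of $f$ lie. The mean of $\log|H|$ is therefore at most $-\ell/2$. The Poisson kernel is at least $1/3$ on $|z|\le r/2$, so on that disc

$$\log|H|\le\frac\ell8-\frac13\Big(\frac\ell8+\frac\ell2\Big)=-\frac\ell{12}.$$

*Enlarging the disc.* We claim that $|H|\le e^{-K/100}$ on $|z|\le2R$. This is immediate if $2R\le r/2$. Otherwise, apply Hadamard's three-circles theorem with radii $r/2$, $2R$ and $4R$. Since $(8R/r)^2\le64m/\log2\le m^8$, the inner circle has weight

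$$\frac{\log2}{\log(8R/r)}\ge\frac{\log2}{4\log m}.$$

Hence $\log|H|\le-K/70+C+C\eta'K\le-K/100$ on $|z|\le2R$.

*Integrating.* By (6), there is a circle of radius $\rho\in[R,2R]$ on which $|f|\ge e^{-K/400}$. Also $|f|\le e^{K/1000}$ on $|z|\le2R$. On the circle,

$$|(g/f)'|=|H|/|f|^2\le e^{-K/200}.$$

So for some constant $\lambda_0$, we have $|g-\lambda_0f|\le4\pi Re^{-K/250}$ on the circle. By the maximum principle this also holds inside. At $z=0$ it bounds $|1-\lambda_0|$. Thus $|g-f|\le8\pi Re^{-3K/1000}$ on $|z|\le R$. ∎

Apply Lemma 2 to $z\mapsto f(ze)$ and $z\mapsto g(ze)$, for each real unit vector $e$, and take $z$ imaginary. On the event of Lemma 1, the characteristic functions of $P$ and of every $Q\in\mathcal C_\delta$ satisfy

$$\sup_{|\omega|\le c_1\sqrt K}|\varphi_P(\omega)-\varphi_Q(\omega)|\le Ce^{-c_1K}. \tag{7}$$

## C Theorem 1: Upper Bounds

**Lemma 3.** *Let $P\in\mathcal P$, and let $Q$ satisfy (A1) and (7). If $K$ exceeds a constant $K_1$ and $h=2\sqrt{d+1}/(c_1\sqrt K)$, then*

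$$\sup_{|v|\le1}|\overline\mu_{Q,h}(v)-\overline\mu_P(v)|\le C\{h^s+(\Lambda-1)h^2\}.$$

*If also $Q\in\mathcal P$, the same bound holds for $\overline\mu_Q-\overline\mu_P$.*

*Proof. Passing from $Q$ to $P$.* Let $\Phi$ have Fourier support in $[-1/h,1/h]^{d+1}$ and satisfy $|\Phi(w)|\le Ch^{-d}(1+|w|)$. Multiply it by $\prod_i\{\kappa(w_i/D)/\kappa(0)\}$, where $D\ge1\ge h$. This changes its integrals under $P$ and $Q$ by at most $Ch^{-d}/D$.

The product has $L^1$ norm at most $Ch^{-d}D^{d+2}$, and its Fourier support lies in $|\omega|\le c_1\sqrt K$. Fourier inversion and (7) give

$$\Big|\int\Phi\,d(P-Q)\Big|\le CK^C\big(D^{-1}+D^{d+2}e^{-c_1K}\big).$$

With $D=e^{c_1K/(d+3)}$, this is at most $Ce^{-cK}$.

Write the normal equations for $R_{Q,h}(v,q)$ in monomials of $(V-v)/h$. Every entry is the integral of such a $\Phi$. Under $P$ the entries are bounded, and (A2) bounds the smallest eigenvalue of the Gram matrix from below. Hence $|R_{Q,h}-R_{P,h}|\le Ce^{-cK}$, uniformly over $|v|\le1$ and $|q|\le B(1+\Lambda)$.

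*Smoothing in $v$.* The function $\psi_h(\cdot-q)$ is $\Lambda$-Lipschitz and bounded at zero. By (A3), its conditional mean has Hölder norm at most $C$. The regression reproduces the Taylor polynomial of that mean at $v$. The Taylor remainder contributes $O(h^s)$ from $|V-v|\le1$, by (A2). The region $|V-v|>1$ contributes $O(h^N)$ for every $N$, by (A1) and the decay of $\kappa$. Thus

$$\Big|R_{P,h}(v,q)-\int\psi_h(y-q)\,d\nu_v\Big|\le Ch^s.$$

*Smoothing in $y$.* We have $\psi(y)=y/\Lambda+(\Lambda-1/\Lambda)y_+$. Convolution with $\kappa_h$ preserves linear functions. It changes $y_+$ by a nonnegative function with integral $\frac12h^2\int u^2\kappa(u)du$. Since $\nu_v$ has density at most $B^2$, replacing $\psi_h$ by $\psi$ costs at most $C(\Lambda-1)h^2$.

Finally, (A3) gives $\int|y|\,d\nu_v\le B$. The minimizing quantile in (1) therefore has $|q|\le B(1+\Lambda)$, which proves the first claim. Applying it to the pair $(Q,Q)$ gives the second. ∎

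*Proof of Theorem 1(a) and (b).* On $\mathcal P$, both bounds lie in $[-\Lambda B,\Lambda B]$. Clip the estimator to this range, and return zero if it is undefined or if $K\le K_1$.

For $\delta=n^{-1/4}$ we have $1+4K=1/\varepsilon$. If $K\le K_1$, then $\varepsilon\ge c$ and (a) is trivial. Otherwise, Lemma 1, (7) and Lemma 3 bound the error by $Cr_{n,m}$, except on an event of probability $C_0n^{-1/2}$. That probability is at most $C\varepsilon^{s/2}$, because $\varepsilon\ge\log2/\log(2n)$.

For (b), Lemma 1 gives $P\in\mathcal C_\delta$ with probability at least $1-\alpha$. Once $n$ exceeds a constant depending on $\alpha$, we have $\delta\le n^{-1/4}$. If also $K>K_1$, the second claim of Lemma 3 bounds the excess on the same event. In the remaining cases $\varepsilon$ is bounded below, and the bound is trivial. ∎

## D Theorem 1: Lower Bounds

Let $J$ be the sum of $K\ge2$ independent uniform variables on $\{-1,0,1\}$. Write $p_j=\mathbb P(J=j)$, $\zeta=e^{2\pi i/3}$ and $D(\omega)=(1+2\cos\omega)/3$. For $l\in\{-1,0,1\}$, the sequence $\pi_l(j)=\zeta^{lj}p_j$ has Fourier transform $D(\omega+2\pi l/3)^K$. We use two elementary identities:

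$$D(\pm2\pi/3)=0,\qquad\sum_{l=-1}^1D(\omega+2\pi l/3)^2=1. \tag{8}$$

Let $N$ be any random element independent of $J$, and let $b$ be a complex function with $|b|\le1$. Define $R_\theta$ by reweighting the law of $(J,N)$ by $1+\operatorname{Re}\{e^{i\theta}\zeta^Jb(N)\}$. By (8), this is a probability law.

**Lemma 4.** *If $m\theta\in2\pi\mathbb Z$, the laws of $(J_1+\dots+J_m,N_1,\dots,N_m)$ under $R_0^{\otimes m}$ and $R_\theta^{\otimes m}$ have total variation distance at most*

$$(m+1)^2\sqrt{2Km+1}\;m^{1-K/2}.$$

*Proof.* Expand the product of the weights. There is one term for each $(l_1,\dots,l_m)\in\{-1,0,1\}^m$. It equals $e^{i\theta\sum l_j}\,\pi_{l_1}*\dots*\pi_{l_m}$ times a measure in $(N_1,\dots,N_m)$ that has norm at most one and does not depend on $\theta$. The three constant sequences contribute equally under the two laws.

A nonconstant sequence with counts $(k_{-1},k_0,k_1)$ has $M\ge m$ rearrangements. By (8) and the multinomial theorem,

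$$M\prod_lD(\omega+2\pi l/3)^{2k_l}\le1.$$

The Fourier transform of the convolution is therefore bounded by $M^{-K/2}$. The convolution is supported on $2Km+1$ integers. By Parseval's identity and Cauchy–Schwarz, its $\ell^1$ norm is at most $\sqrt{2Km+1}\,M^{-K/2}$. Sum over the $M$ rearrangements and the at most $(m+1)^2$ count vectors. ∎

Take $\theta=2\pi\lfloor m/2\rfloor/m$, so that $\cos\theta\le-1/2$. Take $K=\lceil K_0/\varepsilon\rceil$, with $K_0$ a large constant. Since $m^{-K/2}\le2^{-K/4}(nm)^{-K_0/4}$, the two laws of $n$ cells are within $1/4$ in total variation.

Let $\xi$ be uniform on $[-1/2,1/2]$ and put $S=(J+\xi)/\sqrt K$. By Hoeffding's inequality, $S$ is sub-Gaussian uniformly in $K$. By the local central limit theorem, its density is bounded above, and is bounded below on any fixed compact set for large $K$.

**The term $\varepsilon^{s/2}$.** Before reweighting, let $X$ and $Y$ be independent and uniform on $[-2,2]^{d-1}$ and $[-1,1]$. Put

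$$T=S,\qquad N=(\xi,X,Y),\qquad b=aYe^{2\pi i\xi/3},\qquad a=K^{-s/2}.$$

Under $R_\theta$, the law of $V$ is unchanged. The conditional density of $Y$ is $\{1+ay\cos(\Omega t+\theta)\}/2$, with $\Omega=2\pi\sqrt K/3$. Both laws lie in $\mathcal P$ when $B\ge B_0(d,s)$.

At $v=0$, the two conditional laws are stochastically ordered, and their means differ by $a(1-\cos\theta)/3\ge a/2$. Since $\psi'\ge1/\Lambda$, their upper bounds (1) differ by at least $a/(2\Lambda)\ge c\varepsilon^{s/2}$.

Now add an independent bounded cell effect $Z$ to every dose, keeping the same conditional outcome density. Given $Z$, this only multiplies $b$ by $e^{i\Omega Z}$. The lower bound therefore persists even if $Z$ is observed, with $B_0$ and $c$ depending on its range.

**The term $(\Lambda-1)\varepsilon$.** Let $V$ be uniform on $[-2,2]^d$. Put $Y=S$, $N=(\xi,V)$ and $b=ae^{i\theta_0}$, where $a$ is a small constant and $\theta_0$ is chosen below. Both laws lie in $\mathcal P$. Both have $\mathbb EY=0$, since (8) gives $\sum_j\pi_1(j)=\sum_jj\pi_1(j)=0$.

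With $\tau=\Lambda/(1+\Lambda)$, formula (1) becomes

$$\overline\mu=(\Lambda-1/\Lambda)\min_q\big[G(q)+a\operatorname{Re}\{e^{i(\theta_0+\theta)}\Gamma(q)\}\big]. \tag{9}$$

Here, with expectations taken before reweighting,

$$G(q)=\mathbb E[(S-q)_+]+(1-\tau)q,\qquad\Gamma(q)=\mathbb E[\zeta^J(S-q)_+].$$

The minimizer $q_0$ of $G$ is the $\tau$-quantile of $S$, so it is bounded. The lower bound on the density of $S$ gives

$$G(q)-G(q_0)\ge c\min\{(q-q_0)^2,|q-q_0|\}.$$

To evaluate $\Gamma$, let $A_k=\sum_j\pi_1(j)(j-k)_+$. This sequence has finite support and second difference $\pi_1$. Hence $A+\pi_1/3$ has Fourier transform

$$\frac{D(\omega+2\pi/3)^K\,D(\omega)}{2\cos\omega-2}.$$

The ratio $D(\omega+2\pi/3)^2/(2\cos\omega-2)$ is bounded. In terms of $\omega'=\omega+2\pi/3\in[-\pi,\pi]$, the transform is thus bounded by $C|\omega'|e^{-c(K-2)\omega'^2}$. Integrating gives, uniformly in $k$,

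$$A_k=-\zeta^kp_k/3+O(1/K).$$

Now $\sqrt K\,\Gamma(q)$ is the average of the linear interpolant of $A$ over $[\sqrt Kq-\frac12,\sqrt Kq+\frac12]$. In particular, $\Gamma$ is $C/\sqrt K$-Lipschitz.

The average is a convex combination of $A_{k-1}$, $A_k$ and $A_{k+1}$, where $k$ is the integer nearest to $\sqrt Kq$. The weight on $A_k$ is at least $1/2$. At $q=q_0$, we have $p_{k\pm1}=p_k(1+o(1))$ and $p_k\ge c/\sqrt K$. Since $\operatorname{Re}\zeta=-1/2$,

$$\operatorname{Re}\{-\zeta^{-k}\sqrt K\,\Gamma(q_0)\}\ge p_k/12-o(K^{-1/2}).$$

So $|\Gamma(q_0)|\ge c/K$.

The growth of $G$ and the Lipschitz bound on $\Gamma$ show that the minimum in (9) is within $Ca^2/K$ of the value at $q_0$. Choose $\theta_0$ so that $e^{i\theta_0}\Gamma(q_0)>0$. For small $a$, the two minima differ by at least

$$\tfrac32a|\Gamma(q_0)|-Ca^2/K\ge c/K.$$

The upper bounds therefore differ by at least $c(\Lambda-1)\varepsilon$.

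*Proof of Theorem 1(c).* One of the two constructions gives $P,Q\in\mathcal P$ with $\overline\mu_Q(0)-\overline\mu_P(0)\ge cr_{n,m}$ and data laws within $1/4$. Le Cam's two-point inequality gives the risk bound. By Proposition 1, an honest interval contains $\overline\mu_Q(0)$ with probability at least $3/4$ under $Q$, and hence at least $1/2$ under $P$. ∎

Lemma 4 reveals every $N_j$, which proves the remark after Theorem 1.

## E Large Cells

We use the local Edgeworth expansion [19, Theorem 19.2]. Let a law have a bounded density, all moments finite, and covariance $\Sigma$. Let $p_m$ be the density of its centered sum divided by $\sqrt m$. For every integer $r\ge3$, uniformly in $x$,

$$p_m(x)=\phi_\Sigma(x)\Big\{1+\sum_{j=1}^{r-2}m^{-j/2}H_j(x)\Big\}+\frac{o(m^{-(r-2)/2})}{1+|x|^r}. \tag{10}$$

Here $\phi_\Sigma$ is the centered normal density, and $H_j$ is a polynomial determined by the moments of order at most $j+2$.

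**Lemma 5.** *Suppose two such laws have the same moments up to order $k\ge2$. If $n=o(m^{k-1})$, their data laws are within $o(1)$ in total variation.*

*Proof.* Take $r=2k+d+3$ in (10), and call the two densities $p_m$ and $q_m$. Their terms with $j\le k-2$ agree. On $E=\{\phi_\Sigma\ge m^{-k}\}$ we have $|x|=O(\sqrt{\log m})$, so $p_m\ge\phi_\Sigma/2$ for large $m$. Therefore

$$\int_E(p_m-q_m)^2/p_m=O(m^{-(k-1)}).$$

By (10), both laws give $E^c$ mass at most $m^{-k}(\log m)^{O(1)}$. The squared Hellinger distance is thus $O(m^{-(k-1)})$ for one cell, and $o(1)$ for $n$ cells. ∎

*Proof of Theorem 2.* We first show that $\mathcal P$ is weakly compact. Condition (A1) gives tightness and convergence of moments, and (A1) and (A2) pass to weak limits.

For (A3), the Arzelà–Ascoli theorem gives a uniform subsequential limit of each conditional mean. By uniform integrability, this limit is the conditional mean under the limiting law. These limits come from a single kernel $\nu_v$, because countably many $\phi$ determine the Wasserstein-1 metric, which is complete.

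By Lemma 3, $\overline\mu_Q(v)$ and $\underline\mu_Q(v)$ are weakly continuous on $\mathcal P$. So the extrema defining $L_k$ and $U_k$ are attained. Part (b) now follows from Proposition 1 and Lemma 5, applied to an extremal $Q$.

For (a), choose $\delta'$ with $\sqrt n\,\delta'\to\infty$ and $\delta'm^{(k-2)/2}\to0$. Eventually $\mathcal C_\delta\subseteq\mathcal C_{\delta'}$. With probability tending to one, (5) holds with $\delta'$ for all $Q\in\mathcal C_\delta$.

On $|a|\le c/\sqrt m$, we have $f(a)=1+O(|a|^2)$, so $|f|^m\ge1/2$. Also $|g|\ge1/2$ there. Thus

$$|\nabla\log(f/g)|\le C\delta'm^{-1/2}.$$

By Cauchy's estimate, the cumulants of order $j\le k$ of $P$ and $Q$ differ by $O(\delta'm^{(j-2)/2})=o(1)$, uniformly in $Q$. Any weak limit of such $Q\in\mathcal P$ lies in $\mathcal P_k(P)$. Compactness and continuity give (a). ∎

*Proof of Theorem 3.* Averaging divides the covariance matrix by $m$. So $\beta_0$ is also the unit-level least-squares slope, and the ratio of standard deviations in (4) equals $\sigma/\sigma_T$, where $\sigma=\operatorname{sd}(Y-\beta_0T)$ and $\sigma_T=\operatorname{sd}(T)$.

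Since $\lambda\in[1/\Lambda,\Lambda]$ has mean one, its variance is at most $(\Lambda-1)^2/\Lambda$. Hence

$$|\mu(t)-\mathbb E[Y\mid T=t]|\le\frac{\Lambda-1}{\sqrt\Lambda}\operatorname{sd}(Y\mid T=t).$$

Cauchy–Schwarz and $\mathbb E\operatorname{Var}(Y\mid T)\le\sigma^2$ give (4). The fourth moments of $\sqrt m(\bar W-w_P)$ are bounded in $m$, which gives the plug-in rate.

For optimality, let $S$ be a fair sign. Independently, let $E$ equal $\sqrt\Lambda$ with probability $1/(1+\Lambda)$, and $-1/\sqrt\Lambda$ otherwise. Then $E$ has mean zero, variance one, and upper bound (1) equal to $(\Lambda-1)/\sqrt\Lambda$. Replace $S$ and $E$ by standardized versions with small uniform jitter, and put

$$T'=\mathbb ET+\sigma_TS,\qquad Y'=\mathbb EY+\beta_0\sigma_TS\pm\sigma\operatorname{sign}(S)E.$$

This law has bounded density and support, and the same first two moments as $P$. By Proposition 1, its causal curve may depart from its regression by any fraction of $\pm\sigma\operatorname{sign}(S)$ times the upper bound for $E$. As the jitter shrinks, the resulting slopes cover the interior of (4). Apply Lemma 5 with $k=2$. ∎

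*Proof of Proposition 2.* Draw i.i.d. units from $P$. Put $R_j=Y_j-\beta T_j$ and $U=\bar R$, and redefine the potential outcomes as $\beta t+U$. This leaves the cell means unchanged. The $R_j$ are bounded and have a bounded density, so (10) applies to them.

Let $Z=\sqrt m(U-\mathbb ER_1)$, and condition each cell on $\{\phi_\Sigma(Z)\ge m^{-k-1}\}$, where $\Sigma=\operatorname{Var}R_1$. By (10), the complement has probability $o(m^{-k})$. The data law therefore changes by $o(1)$.

Before this conditioning, the density of $Z$ at $z$ given the first unit is

$$\sqrt{\frac m{m-1}}\;p_{m-1}\Big(\frac{\sqrt m\,z-R_1+\mathbb ER_1}{\sqrt{m-1}}\Big).$$

On the retained set, $|z|=O(\sqrt{\log m})$ and the argument is $z+O(m^{-1/2})$. By (10) with $r$ large, this density is uniformly $\phi_\Sigma(z)(1+o(1))$.

In the conditioned model it follows that $p(u\mid t)/p(u)\to1$ uniformly, for each unit. Since $Y_t=\beta t+U$, the CMSM holds for all large $m$. ∎
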